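# Exact Comparison and Optimal Stage-Aggregation in Multistage Stochastic Programming with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding methods replace the data of a multistage stochastic program by simpler data that move the optimal value in a known direction. We determine when one Gaussian data model bounds another in every convex program with random costs and right hand sides. This happens if and only if the means agree and the forecast covariances satisfy one matrix inequality per date. Equivalently, it suffices to compare the means and test quadratic problems with a single scalar decision. For Gaussian data we deduce the exact worst-case error of stage-aggregation, measured as a change of volatility, and an optimal choice of dates. For Gaussian linear Markov costs, the error is given by a canonical correlation. For a Gaussian random walk of any dimension, with random right hand sides at $J$ of the $T$ dates, $O((J+1)\varepsilon^{-1}\log T)$ stages achieve the volatility factor $1-\varepsilon$. The bounds extend to lognormal data and, if only costs are random, to nonconvex programs. A logarithmic number of stages also suffices for costs driven by any square integrable random walk with i.i.d. steps. For general Markov martingales, however, correlation does not control the error.

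**Key words.** stochastic programming, bounds, aggregation, Gaussian processes, comparison of experiments

## 1 Introduction

A planning problem with hourly decisions over one year has thousands of stages, while a scenario tree can represent only a few. The random data must therefore be simplified before the problem is solved. Such a simplification is most useful if its effect on the optimal value has a known sign and a known size, whatever the costs and constraints may be.

Kuhn [8] developed a common framework for two simplifications with a known sign, building on the aggregation bounds of Birge [3] and Wright [16] and on Frauendorfer's barycentric scheme [5]. He showed that certain couplings of the true and the approximate data yield bounds for all convex programs. For linear Markov data, he also obtained bounds by postponing or advancing observations to a few selected dates. Two questions remain. His coupling conditions are sufficient but hard to verify, so one would like a checkable criterion that is also necessary. Moreover, he expects the aggregation bounds to be tight under strong serial correlation and coarse under weak correlation, but he gives no error estimate and no rule for selecting the dates.

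Let us recall some related work. Convergence of aggregation bounds for continuous-time problems is proved in [9], and guaranteed tree approximations for further data processes are studied in [13]. The nested distance [15] controls approximation errors through the Lipschitz constants of the problem. First-order methods achieve a complexity linear in the horizon at fixed accuracy per stage, again under Lipschitz conditions [17].

The closest results come from the comparison of statistical experiments. Hansen and Torgersen [7] treat static normal experiments. Greenshtein [6] and Liang, Mu and Syrgkanis [10, 11] show that sequences of normal signals about one fixed scalar payoff-relevant state are ranked by their posterior variances at each date. Random constraints do not occur in these works.

The main contribution of this article is an answer to both questions for Gaussian data.

- **Comparison.** One Gaussian model bounds another in all convex programs if and only if the means agree and $T+1$ explicit matrix inequalities hold (Theorem 3.2). Costs and right hand sides may be vector-valued, mutually correlated and non-Markovian.
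- **Aggregation.** The same inequalities give the exact volatility factor lost by aggregating a Gaussian model. A greedy rule finds the fewest dates that achieve a prescribed factor, and no aggregated model of any distribution needs fewer (Theorem 4.2).
- **Correlation.** For Gaussian linear Markov costs, the factor is the smallest canonical correlation across an aggregated block (Theorem 4.3). This confirms Kuhn's expectation in a precise form.

These results require no Lipschitz constants, bounded multipliers or recourse assumptions, and they do not depend on the dimension of the decisions. The main tool is the completion theorem for contractions of Arveson [1] and Parrott [14]. Our task is to show that its hypotheses are exactly the comparisons of one-decision problems.

The scope has three limits. We do not discretize the aggregated models. Constraints hold almost surely, not merely in expectation. Finally, a date at which a right hand side reveals new information cannot be dropped, and we prove that this restriction is unavoidable for our error measure.

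Section 2 introduces the problem class, and Sect. 3 proves the comparison theorem. Section 4 applies it to stage-aggregation, while Sect. 5 examines non-Gaussian data. Section 6 concludes, and Appendix A reviews the completion theorem.

## 2 Problem Formulation

Decisions are taken at dates $t=1,\dots,T$. For any sequence we write $x^t=(x_1,\dots,x_t)$.

**Definition 2.1 (Data Model).** A *data model* $A$ consists of finite-dimensional observations $w_1,\dots,w_T$, cost parameters $\eta_1,\dots,\eta_T$ and constraint parameters $\xi_1,\dots,\xi_T$. The vectors $\eta_t$ and $\xi_t$ are square integrable Borel functions of $w^t$. The model is *Gaussian* if $w$ is Gaussian and these functions are affine.

Set $\mathcal F^t=\sigma(w^t)$, and let $\mathcal F^0$ be trivial. Models that are compared share the horizon and the dimensions of $\eta_t$ and $\xi_t$, which may be zero. Objects belonging to a second model $B$ carry a prime.

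A *program* is specified by cost functions $c_t$ and constraint sets $\mathcal K_t$. Its value under $A$ is

$$
V(A)=\inf\Big\{E\sum_{t=1}^T c_t(x^t,\eta_t)\ :\ x_t\in L^2(\mathcal F^t;\mathbb R^{n_t}),\ \ (x^t,\xi_t)\in\mathcal K_t\ \text{a.s. for all }t\Big\}\in[-\infty,\infty].
$$

The program is *convex* if the following conditions hold for all $t$:

(C1) $c_t$ is continuous, convex in $x^t$, concave in $\eta_t$, and $|c_t|$ grows at most quadratically;

(C2) $\mathcal K_t$ is closed and convex.

This includes the constraints $g_t(x^t)+h_t(\xi_t)\le 0$ of [8], without the compactness required there. If $\xi$ is absent, we also consider *nonconvex programs*. In these, $\mathcal K_t$ is any Borel set, and $c_t$ is any Borel function of at most quadratic growth that is concave in $\eta_t$. Integer decisions are thus permitted.

**Definition 2.2 (Bounding Order).** We write $A\preceq B$ if $V(A)\le V(B)$ for every convex program.

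The following sufficient condition is a variant of the Jensen argument in [8, Sect. 3]. It uses a causal coupling in the sense of [2].

**Proposition 2.3.** *Let $N$ be a random element independent of $w$. Suppose that $\tilde w$ has the law of $w'$ and that each $\tilde w^t$ is a Borel function of $(w^t,N)$. Let $\tilde\eta,\tilde\xi$ be the data of $B$ evaluated at $\tilde w$. If*

$$
E(\tilde\xi_t\mid\mathcal F^T)=\xi_t\quad\text{and}\quad E(\eta_t\mid\tilde w^t)=\tilde\eta_t\qquad\text{for all }t,\tag{2.1}
$$

*then $A\preceq B$. If $\xi$ is absent, then $V(A)\le V(B)$ also holds for all nonconvex programs.*

*Proof.* Take a feasible strategy for $B$ and evaluate it at $\tilde w$. This gives a process $\tilde x$ with $(\tilde x^t,\tilde\xi_t)\in\mathcal K_t$ almost surely.

Set $x_t=E(\tilde x_t\mid\mathcal F^T)$. This conditional expectation integrates out $N$, so $x_t$ is $\mathcal F^t$-measurable. By (2.1) and (C2), we have $(x^t,\xi_t)\in\mathcal K_t$. Jensen's inequality, conditional first on $\mathcal F^T$ and then on $\tilde w^t$, gives

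$$
Ec_t(x^t,\eta_t)\le Ec_t(\tilde x^t,\eta_t)\le Ec_t(\tilde x^t,\tilde\eta_t).
$$

The terms on the right add up to the cost of the strategy under $B$.

For a nonconvex program the second inequality remains valid. By Fubini's theorem, we can fix a value of $N$ for which $\tilde x$ is a feasible strategy for $A$ whose cost is at most $E\sum_tc_t(\tilde x^t,\eta_t)$. □

## 3 Bounds Based on Forecast Covariances

Let $P_t=E(\cdot\mid\mathcal F^t)$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. For deterministic weights $a$ and $b$, define

$$
Y(a)=\sum_{r}a_r^\top(\eta_r-E\eta_r),\qquad X(b)=\sum_r b_r^\top(\xi_r-E\xi_r).
$$

Consider the problem of choosing one number $u$ at date $t$ in order to track the demand $X(b)$ at the unit price $2Y(a)$. Its value is

$$
q_t(a,b)=\min_{u\in L^2(\mathcal F^t)}E\big[(u-X(b))^2+2uY(a)\big]=\|X(b)\|^2-\|P_t(X(b)-Y(a))\|^2 .\tag{3.1}
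$$

Note that $q_t(a,b)$ is nonincreasing in $t$.

A decision taken at date $t$ cannot affect earlier costs. We therefore use the weights in

$$
\mathcal A_t=\{a: a_r=0\text{ for }r<t\}.
$$

For $a\in\mathcal A_t$, the quadratic form $q_t$ has the matrix

$$
\Pi_t=\begin{pmatrix}-C_t&M_t\\ M_t^\top&R_t\end{pmatrix},\qquad
\begin{aligned}
C_t&=\operatorname{Cov}(P_t\eta_{\ge t}),\\
R_t&=\operatorname{Cov}(\xi-P_t\xi),\\
M_t&=\operatorname{Cov}(P_t\eta_{\ge t},\,\xi),
\end{aligned}
$$

where $\eta_{\ge t}$ collects all $\eta_r$ with $r\ge t$. Thus $C_t$ describes what is known about the remaining costs, and $R_t$ describes what is still unknown about the right hand sides. For matrices, $\le$ denotes the semidefinite order.

**Proposition 3.1.** *Let $A\preceq B$ be arbitrary data models. Then*

$$
E\eta=E\eta',\qquad E\xi=E\xi',\qquad \Pi_t\le\Pi_t'\quad\text{for }t=0,\dots,T.\tag{3.2}
$$

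*Proof.* Introduce variables $v_r$ subject to $v_r=\xi_r$. Taking plus or minus a coordinate of $\eta_r$ or of $v_r$ as the objective shows that the means agree.

Next, fix $t\ge1$, $a\in\mathcal A_t$ and $b$. Add a scalar decision $u$ at date $t$. Charge $2u\,a_r^\top(\eta_r-E\eta_r)$ at each date $r\ge t$, and charge $(u-\sum_rb_r^\top(v_r-E\xi_r))^2$ at date $T$. This program is convex. Its value is $q_t(a,b)$ under $A$ and $q_t'(a,b)$ under $B$. For $t=0$, use the same program with $u=0$. □

For Gaussian data, these one-decision problems detect every failure of the bounding order.

**Theorem 3.2.** *For Gaussian models $A$ and $B$ the following are equivalent:*

*(i) $A\preceq B$;*

*(ii) the conditions (3.2) hold;*

*(iii) there is a jointly Gaussian coupling as in Proposition 2.3.*

*Proof.* By Propositions 2.3 and 3.1, only the implication from (ii) to (iii) remains.

Let $\mathcal H_t$ be the span of the centered coordinates of $w^t$, with $\mathcal H_0=\{0\}$. On $\mathcal H_T$, the operator $P_t$ is the orthogonal projection onto $\mathcal H_t$. Write $\mathcal H_t^\perp$ for the orthogonal complement in $\mathcal H_T$. We will construct a linear contraction $\Gamma:\mathcal H_T'\to\mathcal H_T$ such that

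$$
\Gamma\mathcal H_t'\subset\mathcal H_t,\qquad
\Gamma X'(b)=X(b),\qquad
\langle\Gamma z,Y(a)\rangle=\langle z,Y'(a)\rangle\tag{3.3}
$$

for all $t$ and $b$, all $z\in\mathcal H'_t$ and all $a\in\mathcal A_t$.

*Step 1: One date at a time.* For $t=0,\dots,T$, define

$$
D_t=\mathcal H_t'+\{X'(b):b\text{ arbitrary}\},\qquad Q_t=\mathcal H_t^\perp+\{Y(a):a\in\mathcal A_t\}.
$$

The spaces $D_t$ increase to $D_T=\mathcal H_T'$. The spaces $Q_t$ decrease from $Q_0=\mathcal H_T$.

Consider $d=z+X'(b)$ with $z\in\mathcal H'_t$, and $y=n+Y(a)$ with $n\in\mathcal H_t^\perp$ and $a\in\mathcal A_t$. Put

$$
\beta_t(d,y)=\langle z,Y'(a)\rangle+\langle X(b),y\rangle.\tag{3.4}
$$

Choosing $u=-z$ in (3.1) for the model $B$ gives

$$
\|d\|^2-2\langle z,Y'(a)\rangle\ge q_t'(a,b).
$$

In the model $A$, we use $P_tn=0$ to obtain

$$
\|y\|^2-2\langle X(b),y\rangle=\|y-X(b)\|^2-\|X(b)\|^2\ge\|P_t(Y(a)-X(b))\|^2-\|X(b)\|^2=-q_t(a,b).
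$$

Adding these inequalities and using (ii) yields

$$
2\beta_t(d,y)\le\|d\|^2+\|y\|^2 .
$$

The right side of (3.4) is bilinear in the pairs $(z,b)$ and $(n,a)$. Rescaling the two pairs separately gives $|\beta_t(d,y)|\le\|d\|\,\|y\|$. In particular, (3.4) vanishes whenever $d=0$ or $y=0$, so it does not depend on how $d$ and $y$ are represented. Hence $\beta_t$ is a well-defined bilinear form of norm at most one on $D_t\times Q_t$.

*Step 2: All dates together.* On $D_t\times Q_{t+1}$, the forms $\beta_t$ and $\beta_{t+1}$ are given by the same expression. By Proposition A.1, all the $\beta_t$ have a common extension $\beta$ of norm at most one to $\mathcal H_T'\times\mathcal H_T$.

Define $\Gamma$ by $\langle\Gamma d,y\rangle=\beta(d,y)$. Taking $b=0$ and $a=0$ in (3.4) gives the first relation in (3.3). Taking $t=0$ gives the second. Taking $b=0$ and $n=0$ gives the third.

*Step 3: The coupling.* Since $\Gamma$ is a contraction, the form $\langle z_1,z_2\rangle-\langle\Gamma z_1,\Gamma z_2\rangle$ is positive semidefinite. Let $N(z)$, $z\in\mathcal H'_T$, be a centered Gaussian family with this covariance, linear in $z$ and independent of $w$. Set

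$$
\tilde z=\Gamma z+N(z).
$$

The map $z\mapsto\tilde z$ preserves covariances. Applying it to the centered coordinates of $w'$ and restoring the means therefore produces a copy $\tilde w$ of $w'$.

By the first relation in (3.3), $\tilde w^t$ is a function of $(w^t,N)$. By the second relation and equality of the means, $E(\tilde\xi_t\mid\mathcal F^T)=\xi_t$. By the third, $\eta_t-\tilde\eta_t$ is uncorrelated with $\tilde w^t$. This difference is centered and jointly Gaussian with $\tilde w^t$, so $E(\eta_t\mid\tilde w^t)=\tilde\eta_t$. This proves (2.1). □

The criterion recognizes bounds that the conditions in [8] miss. Let $\xi$ be absent and $T=2$. Under $A$, let $\eta_1=\eta_2$ be centered normal with variance 2. Under $B$, let $\eta'$ be a standard Gaussian random walk. Each model observes only its own costs. Then $C_t\ge C_t'$ for all $t$, and so $A\preceq B$. The condition $E(\eta\mid\mathcal F'^T)=\eta'$ required in [8] would force $\eta'_1=\eta'_2$.

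The coupling also applies to nonlinear data. A *lognormal version* of a Gaussian model is obtained by replacing selected coordinates $m+g$ of $\eta$ and $\xi$, where $m$ is the mean, by $m\exp(g-\|g\|^2/2)$.

**Corollary 3.3.** *Let $A\preceq B$ be Gaussian models. Then their lognormal versions, formed with the same coordinates, are ordered in the same way. If $\xi$ is absent, the inequalities for both the Gaussian and the lognormal models extend to all nonconvex programs.*

*Proof.* Suppose that $g$ is centered and jointly Gaussian with a conditioning vector, and that its conditional mean is $h$. Then the conditional mean of $\exp(g-\|g\|^2/2)$ is $\exp(h-\|h\|^2/2)$. The coupling of Theorem 3.2 therefore satisfies (2.1) for the lognormal versions as well. Now apply Proposition 2.3. □

For signal sequences fixed in advance, the next corollary extends the comparison of normal experiments in [6, 10] to a state that is multivariate and changes over time.

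**Corollary 3.4.** *Let $w$ and $w'$ each be jointly Gaussian with a state process $\theta$. Consider the problems of minimizing $E\sum_t\ell_t(x^t,\theta_t)$ over square integrable adapted strategies, subject to deterministic Borel constraints, where the $\ell_t$ are Borel and grow at most quadratically. Observing $w$ is at least as good as observing $w'$ in all these problems if and only if*

$$
\operatorname{Cov}\big(E(\theta_{\ge t}\mid w^t)\big)\ge\operatorname{Cov}\big(E(\theta_{\ge t}\mid w'^t)\big)\qquad\text{for all }t.
$$

*Proof.* Necessity follows from the problems (3.1) with $b=0$ and with $\theta$ in place of $\eta$.

For sufficiency, apply the construction in Theorem 3.2 to $\eta_t=E(\theta_t\mid w^t)$ and $\eta_t'=E(\theta_t\mid w'^t)$, with $N$ independent of $(\theta,w)$. By (3.3), the Gaussian vectors $(\theta_t,\tilde w^t)$ and $(\theta_t,w'^t)$ have the same means and covariances. Every strategy for $w'$ thus has the same expected loss when evaluated at $\tilde w$. Fix a value of $N$ as in the proof of Proposition 2.3. □

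## 4 Bounds Based on Stage-Aggregation

No absolute error bound can hold for all convex programs, since their costs can be multiplied by any positive constant. We measure the error in terms of the data instead. For $\rho>0$, let $A_\rho$ have the observations of $A$ and the data

$$
E\eta+\rho(\eta-E\eta),\qquad E\xi+\rho^{-1}(\xi-E\xi).
$$

For $\rho<1$, this damps the cost fluctuations and amplifies the fluctuations of the right hand sides. The quadratic forms of $A_\rho$ are

$$
q_t(\rho a,b/\rho)=\rho^{-2}b^\top R_tb+2a^\top M_tb-\rho^2a^\top C_ta\qquad(a\in\mathcal A_t).
$$

By Theorem 3.2, $V(A_\rho)$ is nonincreasing in $\rho$ if $A$ is Gaussian. The relation $A\preceq B\preceq A_\rho$ says that, in every convex program, the error caused by using $B$ is at most the error caused by misjudging the volatilities by the factor $\rho$.

If $\xi$ is absent, then $V(A_\rho)$ is concave in $\rho$. For $\rho\le1$ and finite values, the relation then implies

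$$
0\le V(B)-V(A)\le(1-\rho)\big(V(A)-V(A_2)\big).
$$

Fix a set of dates $\mathcal D=\{1=t_1<\dots<t_S\}$, and let ${\downarrow}t$ be the last date in $\mathcal D$ not exceeding $t$. A model is *aggregated on $\mathcal D$* if it makes no observations outside $\mathcal D$. Its decisions can then be grouped into $S$ stages.

The *delayed model* $A^\downarrow$ has the information $\mathcal F^{{\downarrow}t}$ at date $t$, the cost parameters $P_{{\downarrow}t}\eta_t$ and the constraint parameters $\xi_t$. It is defined if each $\xi_t$ is $\mathcal F^{{\downarrow}t}$-measurable.

**Definition 4.1 (Covering).** Let $\rho\in(0,1]$. A date $s\le t$ *covers* $t$ if

$$
q_s(a,b)\le q_t(\rho a,b/\rho)\qquad\text{for all }a\in\mathcal A_t\text{ and all }b.
$$

Covering amounts to a single matrix inequality.

**Theorem 4.2.** *Let $A$ be Gaussian and $\rho\in(0,1]$. The following are equivalent:*

*(i) some model $B$ aggregated on $\mathcal D$, Gaussian or not, satisfies $A\preceq B\preceq A_\rho$;*

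*(ii) ${\downarrow}t$ covers $t$ for every $t$;*

*(iii) $A^\downarrow$ is defined, and*

$$
(A^\downarrow)_{1/\rho}\preceq A\preceq A^\downarrow\preceq A_\rho .\tag{4.1}
$$

*A smallest set $\mathcal D$ with these properties is obtained by starting at $t_1=1$ and letting $t_{k+1}$ be the first later date that $t_k$ does not cover.*

*Proof.* Assume (i), and let $a\in\mathcal A_t$. The model $B$ has the same information at ${\downarrow}t$ and at $t$. Applying Proposition 3.1 twice gives

$$
q_{{\downarrow}t}(a,b)\le q'_{{\downarrow}t}(a,b)=q'_t(a,b)\le q_t(\rho a,b/\rho).
$$

This is (ii).

Assume (ii). Choosing $a=0$ and $b$ supported at date $t$ gives $\|X(b)-P_{{\downarrow}t}X(b)\|=0$. Hence $A^\downarrow$ is defined. By the tower property, its quadratic form at date $t\ge1$ equals $q_{{\downarrow}t}(a,b)$ for $a\in\mathcal A_t$. At date $0$ its form equals $q_0$. Theorem 3.2, the monotonicity of $q_t$ in $t$ and (ii) now give $A\preceq A^\downarrow\preceq A_\rho$. Rescaling the data maps convex programs to convex programs, so the last relation implies $(A^\downarrow)_{1/\rho}\preceq A$. This proves (iii), which clearly implies (i).

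Every date covers itself, so the greedy set satisfies (ii). If $s$ covers $t$, then so does every date between $s$ and $t$, by monotonicity. Let $t_k$ and $t_{k+1}$ be consecutive greedy dates. It follows that no date up to $t_k$ covers $t_{k+1}$. Any set satisfying (ii) must therefore meet each of the disjoint intervals $(t_k,t_{k+1}]$, and it also contains the date 1. □

By (4.1), one aggregated model evaluated at two volatility levels gives both a lower and an upper bound. No Markov property is needed. Corollary 3.3 transfers (4.1) to lognormal data, where $\rho$ scales the logarithmic volatilities.

The proof also explains the restriction on right hand sides. If $\xi_t$ is not determined by $\mathcal F^{t-1}$, then (i) forces $t\in\mathcal D$, however small $\rho$ may be.

### 4.1 Linear Markov Processes

Let $\xi$ be absent, and let $w=\eta$ be a Gaussian Markov process with nonsingular covariance matrices $\Sigma_t$. We take $\eta$ to be centered, since the means can be absorbed into the cost functions. As in [8, Sect. 5.2], assume that $P_s\eta_t=H_{t,s}\eta_s$ for $s\le t$, with invertible matrices $H_{t,s}$. The smallest canonical correlation of $\eta_s$ and $\eta_t$ is

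$$
r(s,t)=\min_{v\ne0}\frac{\|P_s(v^\top\eta_t)\|}{\|v^\top\eta_t\|}.
$$

Assume that $T\in\mathcal D$, and let ${\uparrow}t$ be the first date in $\mathcal D$ not preceding $t$. Kuhn's two approximations use the following models:

- $U$ observes $\eta_{{\downarrow}t}$ at date $t$ and has the cost parameters $H_{t,{\downarrow}t}\,\eta_{{\downarrow}t}$;
- $L$ observes $\eta_{{\uparrow}t}$ at date $t$ and has the cost parameters $H_{{\uparrow}t,t}^{-1}\,\eta_{{\uparrow}t}$.

His lower problem also relaxes the constraints to conditional expectations. We keep them almost sure, which can only raise its value.

**Theorem 4.3.** *Under these assumptions, $L\preceq A\preceq U$. Moreover, for $\rho\in(0,1]$,*

$$
\begin{aligned}
U\preceq A_\rho&\iff\rho\le\min_t r({\downarrow}t,t),\\
A\preceq L_\rho&\iff\rho\le\min_t r(t,{\uparrow}t),\\
U\preceq L_\rho&\iff\rho\le\min_t r({\downarrow}t,{\uparrow}t).
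\end{aligned}
$$

*Proof.* Fix $t$ and $a\in\mathcal A_t$, and put

$$
Z=\sum_{j\ge t}a_j^\top H_{j,t}H_{{\uparrow}t,t}^{-1}\,\eta_{{\uparrow}t}.
$$

We use the Markov property and the identity $H_{k,i}=H_{k,j}H_{j,i}$ for $i\le j\le k$. They show that the date-$t$ forecasts of the weighted costs in the models $U$, $A$ and $L$ are $P_{{\downarrow}t}Z$, $P_tZ$ and $Z$, respectively. The three quadratic forms at date $t$ are thus

$$
-\|P_{{\downarrow}t}Z\|^2,\qquad-\|P_tZ\|^2,\qquad-\|Z\|^2 .
$$

As $a$ varies, $Z$ ranges over all linear functions of $\eta_{{\uparrow}t}$, and $P_tZ$ ranges over all linear functions of $\eta_t$. All assertions now follow from Theorem 3.2. □

For a stationary scalar autoregression of order one with coefficient $\alpha\neq0$, we have $r(s,t)=|\alpha|^{t-s}$. The factor lost by aggregation is then exactly the absolute autocorrelation at the longest delay.

In general, $s$ covers $t$ if and only if $r(s,t)\ge\rho$. The number $r(s,t)$ is the smallest singular value of the contraction $\Phi_{t,s}=\Sigma_t^{-1/2}H_{t,s}\Sigma_s^{1/2}$. Consecutive greedy dates therefore satisfy $|\det\Phi_{t_{k+1},t_k}|<\rho$. These determinants are multiplicative, so for $\rho<1$ the greedy rule uses

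$$
S\le1+\frac{\ln(1/|\det\Phi_{T,1}|)}{\ln(1/\rho)}
$$

dates. For a martingale, the numerator equals $\frac12\ln(\det\Sigma_T/\det\Sigma_1)$.

### 4.2 Random Walks with Delivery Dates

Let $w_1,\dots,w_T$ be i.i.d. centered Gaussian vectors of any dimension, and set $z_t=w_1+\dots+w_t$. Consider data of the form

$$
\eta_t=E\eta_t+G_tz_t,\qquad \xi_t=E\xi_t+\hat G_tz_t,\tag{4.6}
$$

where the matrices $G_t$ and $\hat G_t$ are deterministic. Suppose that $\hat G_t=0$ except at $J$ *delivery dates*. Costs and right hand sides may be correlated in any way.

**Theorem 4.4.** *Let $\rho\in(0,1)$ and $\kappa=(1-\rho^2)/2$. For the model (4.6), the bounds (4.1) hold on a set of at most*

$$
(J+1)\Big(2+\frac{\ln T}{\ln(1+\kappa)}\Big)
$$

*dates. If $\xi$ is absent and no $\eta_t$ is deterministic, the least possible number of dates is $(1+o(1))\ln T/(2\ln(1/\rho))$ as $T\to\infty$ with $\rho$ fixed.*

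*Proof.* Let $\mathcal D$ consist of those numbers in $\{1,\dots,T\}$ that have one of the forms

$$
\lceil(1+\kappa)^j\rceil,\qquad\tau,\qquad\tau-\lfloor(1+\kappa)^j\rfloor,
$$

where $j\ge0$ is an integer and $\tau$ is a delivery date. This set has at most the stated size.

Fix $t\notin\mathcal D$ and put $s={\downarrow}t$. Let $\tau$ be the first delivery date after $t$, if there is one. By construction,

$$
t-s\le\kappa t\qquad\text{and}\qquad t-s\le\kappa(\tau-t).
$$

Fix $a\in\mathcal A_t$ and $b$. There are vectors $v$ and $y$ such that the component of $Y(a)$ along $w_j$ is $v^\top w_j$ for all $j\le t$, and the component of $X(b)$ along $w_j$ is $y^\top w_j$ for all $s<j\le\tau$. Let $\alpha$ and $\beta$ be the variances of $v^\top w_1$ and $y^\top w_1$, and let $\gamma$ be their covariance. Then $b^\top R_tb\ge(\tau-t)\beta$, and

$$
\begin{aligned}
q_t(\rho a,b/\rho)-q_s(a,b)
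&=(\rho^{-2}-1)\,b^\top R_tb+(1-\rho^2)t\alpha-(t-s)(\alpha+\beta-2\gamma)\\
&\ge2\big(\kappa(\tau-t)-(t-s)\big)\beta+2\big(\kappa t-(t-s)\big)\alpha\ \ge\ 0 .
\end{aligned}
$$

Here we used $-2\gamma\le\alpha+\beta$ and $\rho^{-2}-1\ge2\kappa$. If no delivery date follows $t$, the same calculation applies with the terms containing $\beta$, $\gamma$ and $R_t$ omitted. Hence $s$ covers $t$, and Theorem 4.2 gives (4.1).

Now suppose that $\xi$ is absent and no $\eta_t$ is deterministic. Then $s$ covers $t$ exactly when $s\ge\rho^2t$. The optimal dates are given by $t_{k+1}=\lfloor t_k/\rho^2\rfloor+1$, which proves the last assertion. □

In the case without $\xi$, the last recursion uses at most $1+\ln T/(2\ln(1/\rho))$ dates. For one year of hourly decisions ($T=8760$) and $\rho=0.95$, this is at most 89 dates. By Corollary 3.3, the same dates serve for geometric random walks and for programs with integer decisions.

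## 5 Non-Gaussian Data

Theorem 3.2 cannot hold for all linear models with any other i.i.d. noise of finite variance. To see this, let $T=1$, and let $\epsilon_1,\epsilon_2$ be independent copies of a centered noise variable. The right hand sides $\epsilon_1$ and $(\epsilon_1+\epsilon_2)/\sqrt2$ satisfy (3.2) in both directions. If they bounded each other, they would give the same expectation to every convex function of at most quadratic growth, and hence have the same law. By the central limit theorem, this law would be Gaussian.

The logarithmic number of stages, on the other hand, survives for random walks with an arbitrary square integrable step distribution.

**Theorem 5.1.** *Consider the model (4.6) without $\xi$, where the steps $w_t$ are i.i.d., centered and square integrable. Let $\rho\in(0,1)$. If ${\downarrow}t\ge\rho t$ for all $t$, then*

$$
V(A)\le V(A^\downarrow)\le V(A_\rho)
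$$

*for all convex and nonconvex programs. Thus $1+\ln T/\ln(1/\rho)$ dates suffice.*

*Conversely, suppose that no $\eta_t$ is deterministic and that some model $B$ aggregated on $\mathcal D$ satisfies $A\preceq B\preceq A_\rho$. Then ${\downarrow}t\ge\rho^2t$ for all $t$.*

*Proof.* The first inequality follows from Proposition 2.3 with the delayed observations as $\tilde w$.

For the second inequality, we simulate a full random walk from delayed observations by systematic sampling [12]. Let $\upsilon$ be uniform on $[0,1)$, and let $w''$ be a copy of $w$, with $\upsilon$, $w''$ and $w$ independent. Define

$$
n(t)=\lfloor\rho t+\upsilon\rfloor,\qquad I_t=n(t)-n(t-1)\in\{0,1\}.
$$

Then $EI_t=\rho$ and $n(t)\le{\downarrow}t$. Set $\tilde w_t=w_{n(t)}$ if $I_t=1$, and $\tilde w_t=w''_t$ otherwise. The history $\tilde w^t$ uses only true steps that have been observed by date ${\downarrow}t$.

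Given $\upsilon$, the variables $\tilde w_t$ are i.i.d. with the law of $w_1$. Hence $\tilde w$ is a copy of $w$ that is independent of $\upsilon$. The true steps not yet used are centered and independent of $(\tilde w^t,\upsilon)$. Therefore

$$
E(z_{{\downarrow}t}\mid\tilde w^t,\upsilon)=\sum_{j\le t}I_j\tilde w_j,\qquad
E(z_{{\downarrow}t}\mid\tilde w^t)=\rho\sum_{j\le t}\tilde w_j .
$$

This is (2.1) for the pair $(A^\downarrow,A_\rho)$, and Proposition 2.3 applies. The dates $t_{k+1}=\lfloor t_k/\rho\rfloor+1$ give the stated count.

For the converse, note that the implication from (i) to (ii) in Theorem 4.2 does not use Gaussianity. Covering again means ${\downarrow}t\ge\rho^2t$. □

For general Markov martingales, strong correlation gives no such guarantee. A very small price movement may announce a large change in volatility.

**Proposition 5.2.** *For every $\varepsilon\in(0,1)$ there is a finitely supported scalar Markov martingale $\eta_1,\eta_2,\eta_3$ with the following property. The correlation of $\eta_1$ and $\eta_2$ exceeds $1-\varepsilon$, but for $\mathcal D=\{1,3\}$ one linear program satisfies $V(A^\downarrow)>V(A_\rho)$ for all $\rho>\varepsilon$.*

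*Proof.* Put $p=\varepsilon/4$ and $\delta=p/4$. Let $\sigma,\sigma'$ be uniform random signs, and let $I$ be a Bernoulli variable with mean $p$, all independent. Define

$$
\eta_1=\delta\sigma,\qquad\eta_2=\eta_1+\delta^2(I-p),\qquad\eta_3=\eta_2+I\sigma',
$$

and let $w=\eta$. This is a martingale. It is Markovian because $\eta_2$ determines $\sigma$ and $I$. The correlation of $\eta_1$ and $\eta_2$ is $(1+\delta^2p(1-p))^{-1/2}>1-\varepsilon$.

Consider the program of minimizing $E(px_2+\eta_3x_3)$ subject to $0\le x_3\le x_2\le1$. In the delayed model, $x_2$ depends only on $\eta_1$. Since $|\eta_2|\le2\delta$, we have

$$
E(\max\{-\eta_3,0\}\mid\eta_1)\le p/2+2\delta=p,
$$

and so $V(A^\downarrow)\ge0$.

Under $A_\rho$, choose $x_2=I$ and $x_3=I\,1_{\{\sigma'=-1\}}$. The expected cost is at most $p^2-p\rho(1-2\delta)/2\le p(p-\rho/4)$. This is negative for $\rho>\varepsilon$. □

## 6 Conclusions

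For Gaussian data, the validity of a bound in all convex multistage programs is decided by problems with one decision. The relevant quantities are the means and the covariances of forecasts at each date. They determine the exact volatility factor lost by stage-aggregation and an optimal set of dates, before any program has been specified. In particular, they confirm the link between correlation and tightness suggested in [8] for Gaussian linear Markov costs. Proposition 5.2 shows that this link fails for general Markov martingales.

For lognormal data we have proved sufficiency of the criterion, but not necessity. We also do not know a corresponding criterion for constraints that hold only in conditional expectation, where the primal and dual decisions are adapted to different filtrations.

## A Completion of Contractions

The following result is a finite-dimensional form of Arveson's distance formula [1]. We include the standard proof through Parrott's theorem [4, 14].

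**Proposition A.1.** *Let $D_0\subset\dots\subset D_T$ and $Q_0\supset\dots\supset Q_T$ be finite-dimensional Euclidean spaces. Let $\beta_t$ be a bilinear form of norm at most one on $D_t\times Q_t$, and suppose that $\beta_t=\beta_{t+1}$ on $D_t\times Q_{t+1}$ for all $t<T$. Then the $\beta_t$ have a common extension of norm at most one to $D_T\times Q_0$.*

*Proof.* Suppose that $\beta_0,\dots,\beta_t$ have been extended to $D_t\times Q_0$. This extension agrees with $\beta_{t+1}$ on $D_t\times Q_{t+1}$. Use the orthogonal decompositions

$$
D_{t+1}=D_t\oplus(D_{t+1}\ominus D_t),\qquad Q_0=Q_{t+1}\oplus(Q_0\ominus Q_{t+1}).
$$

The two forms prescribe the first column and the first row of a block matrix

$$
\begin{pmatrix}F&G\\H&\ast\end{pmatrix}.
$$

This column and this row are contractions, so $H^\top H\le I-F^\top F$ and $GG^\top\le I-FF^\top$. Hence there are contractions $K_1,K_2$ with

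$$
H=K_1(I-F^\top F)^{1/2},\qquad G=(I-FF^\top)^{1/2}K_2 .
$$

The product

$$
\begin{pmatrix}I&0\\0&K_1\end{pmatrix}
\begin{pmatrix}F&(I-FF^\top)^{1/2}\\(I-F^\top F)^{1/2}&-F^\top\end{pmatrix}
\begin{pmatrix}I&0\\0&K_2\end{pmatrix}
$$

has the prescribed first row and column. It is a contraction because its middle factor is orthogonal. This extends the forms to $D_{t+1}\times Q_0$, and the claim follows by induction. □

## References

[1] Arveson, W. Interpolation problems in nest algebras. *Journal of Functional Analysis 20* (1975), 208–233.

[2] Backhoff, J., Beiglböck, M., Lin, Y., and Zalashko, A. Causal transport in discrete time and applications. *SIAM Journal on Optimization 27* (2017), 2528–2562.

[3] Birge, J. Aggregation bounds in stochastic linear programming. *Mathematical Programming 31* (1985), 25–41.

[4] Davis, C., Kahan, W., and Weinberger, H. Norm-preserving dilations and their applications to optimal error bounds. *SIAM Journal on Numerical Analysis 19* (1982), 445–469.

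[5] Frauendorfer, K. Barycentric scenario trees in convex multistage stochastic programming. *Mathematical Programming 75* (1996), 277–294.

[6] Greenshtein, E. Comparison of sequential experiments. *The Annals of Statistics 24* (1996), 436–448.

[7] Hansen, O., and Torgersen, E. Comparison of linear normal experiments. *The Annals of Statistics 2* (1974), 367–373.

[8] Kuhn, D. Aggregation and discretization in multistage stochastic programming. *Mathematical Programming 113* (2008), 61–94. Section numbers refer to the preprint of 30 June 2005.

[9] Kuhn, D. An information-based approximation scheme for stochastic optimization problems in continuous time. *Mathematics of Operations Research 34* (2009), 428–444.

[10] Liang, A., Mu, X., and Syrgkanis, V. Optimal and myopic information acquisition. arXiv:1703.06367, 2018.

[11] Liang, A., Mu, X., and Syrgkanis, V. Dynamically aggregating diverse information. *Econometrica 90* (2022), 47–80.

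[12] Madow, W. On the theory of systematic sampling, II. *The Annals of Mathematical Statistics 20* (1949), 333–354.

[13] Maggioni, F., and Pflug, G. Guaranteed bounds for general nondiscrete multistage risk-averse stochastic optimization programs. *SIAM Journal on Optimization 29* (2019), 454–483.

[14] Parrott, S. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis 30* (1978), 311–328.

[15] Pflug, G., and Pichler, A. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization 22* (2012), 1–23.

[16] Wright, S. Primal-dual aggregation and disaggregation for stochastic linear programs. *Mathematics of Operations Research 19* (1994), 893–908.

[17] Zhang, J., and Jaillet, P. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
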